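# Unfitted finite differences for the Dirichlet Laplacian on smooth domains: a stability criterion, norm estimates, and divergent schemes in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite difference method on a grid that does not fit the domain yields matrices that are Toeplitz except in a boundary layer. We study them for the Dirichlet Laplacian on a smooth bounded domain in dimension $d\ge2$, with a symmetric elliptic interior stencil and arbitrary boundary rows of bounded width and size. We prove that the inverses are bounded in the maximum norm if and only if no half-space limit of the matrices has a nonzero bounded null vector. In that case $\|A_h^{-1}\|_p\asymp h^{-1/p}$ for $1\le p\le\infty$. It follows that an energy estimate implies maximum-norm stability, without any monotonicity.

We deduce fourth-order uniform convergence of the Gibou–Fedkiw method in 2D and 3D for $C^6$ solutions, with exact boundary points and an explicit rule on grid segments too short for cubic extrapolation. In the opposite direction, the 3D Coco–Russo method with the seven-point Laplacian and boundary interpolation of degree at least four has inverses that grow faster than every power of $1/h$, on every smooth bounded domain. It diverges for Baire-generic $C^\infty$ data. The direct 3D analogues of two fourth-order Coco–Russo schemes are also unstable.

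**Keywords:** Toeplitz matrix, limit operator, ghost-point method, curved boundary, maximum-norm stability.

## 1 Introduction

When a curved domain is immersed in a Cartesian grid, the discrete Laplacian is a multilevel Toeplitz matrix with irregular rows along the boundary. Coco, Ekström, Russo, Serra-Capizzano and Stissi [4] studied such matrices for the Coco–Russo method [5] with linear boundary interpolation. They found that $\|A_h^{-1}\|_p$ grows like $h^{-1/p}$ in 1D, and they determined the spectral distribution on a rectangle. Norm estimates in higher dimension and general domains were left open. The question behind their work is which boundary treatments are stable on a curved domain.

For the Dirichlet Laplacian on smooth bounded domains, and for boundary rows of bounded width and size, we give a necessary and sufficient condition (Theorem 1). It involves only operators on half-spaces. We use it to prove convergence of one high-order method (Theorem 3). We then show that oblique half-spaces in 3D carry boundary waves that destroy others (Theorems 4 and 5).

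Subsection 1.1 reviews the literature and describes the methods, and Subsection 1.2 collects the Toeplitz tools. Section 2 contains the criterion, the norm estimates, and the passage from energy estimates to the maximum norm (Theorem 2). Section 3 treats the Gibou–Fedkiw method and Section 4 the Coco–Russo method. Section 5 lists open problems.

### 1.1 The methods and their background

The classical convergence proofs on curved domains use a discrete maximum principle, as in [2], or as in [18] for the second-order ghost-fluid method. Wide stencils and high-degree extrapolation usually violate the sign conditions that these proofs need.

Energy methods are more flexible. Pereyra, Proskurowski and Widlund [12] proved $\ell^2$ stability for extrapolation along grid lines combined with the second-order Laplacian, and Hackbusch [11] developed a regularity theory in discrete Sobolev norms. Energy methods tend to lose accuracy in the maximum norm. For the recent $\varphi$-FD scheme the proved order is $3/2$, while order 2 is observed [8].

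Discrete Lopatinskii conditions are known for boundaries aligned with the grid [16]. They do not apply to a curved boundary, which cuts the grid at every angle and every offset. High-order methods such as those of Gibou and Fedkiw [9] and of Coco and Russo [6] have therefore been supported by experiments, and stencils are selected by heuristic conditioning tests [3]. We know of no earlier necessary and sufficient condition in this setting, and of no earlier convergence proof for the method of [9] on curved domains.

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$ boundary, and the problem is
$$-\Delta U=F\ \text{ in }\Omega,\qquad U=g\ \text{ on }\partial\Omega .$$
We consider any sequence of grids $o_h+h\mathbb Z^d$ with $h\to0$ and arbitrary shifts $o_h$, and we identify the point $o_h+hx$ with $x$. Let $\rho(x)$ be its signed distance to $\partial\Omega$, positive inside and **measured in grid units**. Where $|\rho|\le c/h$,
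$$|\nabla\rho|=1,\qquad |\nabla^j\rho|\le C_jh^{j-1}.\tag{1}$$
Constants $c,C>0$ never depend on $h$. Boundary points are assumed to be located exactly.

**The Gibou–Fedkiw method.** The unknowns sit at the nodes with $\rho>0$. Along each grid line, minus the second derivative is replaced by
$$\frac{u_{j-2}-16u_{j-1}+30u_j-16u_{j+1}+u_{j+2}}{12h^2}.\tag{2}$$
A *segment* is a maximal run of consecutive interior nodes on a grid line. Starting from either end, number its nodes $1,2,\dots$, and let $1-\vartheta$, $0<\vartheta\le1$, be the first boundary point beyond that end. The ghost values $u_0,u_{-1}$ are taken from the cubic that equals $g$ at $1-\vartheta$ and $u_j$ at $j=1,2,3$. We use this rule for every $\vartheta>0$, with no safeguard for small $\vartheta$.

The rule is undefined on segments with one or two nodes, and we complete it as follows. On such a line $\rho$ has two zeros within distance 3, so by (1) $\rho=O(h)$ at all the nodes used in (2). Interior nodes keep their values. An exterior node $y$ is node 0 of a long segment in a coordinate direction that maximizes $|\partial_a\rho(y)|$, with $\vartheta=1-O(h)$. We give $y$ the ghost value supplied by that segment.

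**The Coco–Russo method.** The interior stencil is imposed at every node with $\rho>0$. The exterior nodes that it reaches are *ghost nodes* and carry unknowns. For a ghost node $x$, let $B=x-\rho(x)\nabla\rho(x)$ be the closest boundary point, and put $t_a=|B_a-x_a|$ and $\sigma_a=\operatorname{sign}\partial_a\rho(x)$. Let $\lambda_0,\dots,\lambda_{s-1}$ be the Lagrange polynomials for the nodes $0,\dots,s-1$, where $s$ is the stencil size. The equation at $x$ is
$$\sum_{k\in\{0,\dots,s-1\}^d}\ \prod_{a=1}^d\lambda_{k_a}(t_a)\ u\Big(x+\sum_a\sigma_ak_ae_a\Big)=g(B).\tag{3}$$
Where a component of the normal is nearly zero, this stencil may leave the set of unknowns. There we allow any modification of bounded width with bounded coefficients. Our arguments never use those rows.

### 1.2 Toeplitz operators and interior estimates

Let $Tu(x)=\sum_ka_ku(x+k)$ be a finite stencil on $\mathbb Z^d$ with real coefficients $a_k=a_{-k}$. We assume that its generating function $f(\theta)=\sum_ka_ke^{ik\cdot\theta}$ is *elliptic*:
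$$f(\theta)=|\theta|^2+O(|\theta|^4),\qquad f>0\ \text{ outside }2\pi\mathbb Z^d .$$
We write $\Delta_1$ for the $(2d+1)$-point Laplacian and $\nabla_1$ for the forward difference gradient, both with unit step. The closed ball of radius $R$ about $x$ is $B_R(x)$, and $B_R=B_R(0)$. Fix a smooth cutoff $\chi$ that equals 1 on $B_{1/4}$ and is supported in $B_{1/2}$, and put $\chi_R=\chi(\cdot/R)$. Let $E_0$ be the radial fundamental solution of $-\Delta$.

The following estimates are of a classical type. We include the proof for completeness.

**Lemma 1.** *There is a smooth function $E$ on $\mathbb R^d$ with $TE=\delta_0$ on $\mathbb Z^d$ and*
$$|\partial^\alpha(E-E_0)(x)|\le C_\alpha|x|^{-d-|\alpha|}\qquad(|x|\ge1).\tag{4}$$
*For every grid function $u$ and every $R\ge1$,*
$$|\Delta_1u(x)|\le C\max_{B_R(x)}|Tu|+CR^{-4}\max_{B_R(x)}|u|.\tag{5}$$
*If $Tu=0$ in $B_R(x)$, then $|\nabla_1u(x)|\le CR^{-1}\max_{B_R(x)}|u|$.*

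**Proof.** Choose an even $\psi\in C_c^\infty(\mathbb R^d)$ whose $2\pi\mathbb Z^d$-translates sum to 1 and which vanishes near the nonzero points of $2\pi\mathbb Z^d$. The function $q=\psi/f-|\theta|^{-2}$ satisfies $|\partial^\alpha q|\le C_\alpha|\theta|^{-|\alpha|}$. Its inverse Fourier transform $\check q$ therefore satisfies the bounds in (4) [15, Ch. VI, §4.4]. Put $E=E_0+\check q$. Then $\hat E$ has compact support and $f\hat E=\psi$. So $E$ is smooth and $TE=\check\psi$, which equals $\delta_0$ on $\mathbb Z^d$.

The other two claims are trivial for bounded $R$. Let $P$ be a finite stencil that annihilates polynomials of degree less than $m$, where $m\ge1$. The kernel $K=PE$ satisfies $|\partial^\alpha K|\le C(1+|x|)^{2-d-m-|\alpha|}$. On the lattice,
$$P\delta_0=T(\chi_RK)+e,\qquad e=T\big((1-\chi_R)K\big).$$
For large $R$ the first identity shows that $e$ is supported in $B_R$. The second gives $|e|\le CR^{-d-m}$, because $T$ annihilates affine functions. Hence
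$$Pu=(\chi_RK)*Tu+e*u,\qquad \|e\|_1\le CR^{-m}.$$
Taking $P=\nabla_1$ and $m=1$ gives the last claim. Taking $P=\Delta_1+T$ and $m=4$ gives (5), since $K$ is then summable. ∎

## 2 Matrix formulation and norm estimates in $d$ dimensions

We consider real square matrices $M_h$ indexed by a set $X\subset\mathbb Z^d$, the disjoint union of an interior part $I$ and a boundary part $\Gamma$. These sets depend on $h$. For some $r\ge1$ independent of $h$, we assume:

- **(H1)** $\{\rho>r\}\subset I$ and $X\subset\{\rho\ge-r\}$.
- **(H2)** The entries $M_h(x,y)$ are uniformly bounded and vanish for $|x-y|>r$.
- **(H3)** For $x\in I$, the stencil of $T$ at $x$ lies in $X$ and $M_hu(x)=Tu(x)$.

Nothing else is assumed about the rows in $\Gamma$. The matrix $A_h$ is obtained from $M_h$ by multiplying the rows in $I$ by $h^{-2}$, which is the scaling used in [4]. We set $\|A_h^{-1}\|_p=\infty$ if $A_h$ is singular. Outside $X$, vectors are extended by zero and $M_h$ by the identity.

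Take lattice points $x_h$ with $\rho(x_h)$ bounded, and move the origin to $x_h$. Along a subsequence:

- $\rho$ converges locally uniformly to an affine function $\rho_\infty$ with unit gradient $\nu$;
- $X$ converges to a set $X_\infty$, in the sense that the two eventually agree on each ball;
- $M_h$ converges entrywise to a matrix $M$.

We call every such $M$ a *half-space limit* of the sequence. It acts as $T$ where $\rho_\infty>r$, and as the identity outside $X_\infty\subset\{\rho_\infty\ge-r\}$.

**Theorem 1.** *Let $\Omega$ be smooth and bounded, let $f$ be elliptic, and assume (H1)–(H3). The following are equivalent.*

1. *$\|A_h^{-1}\|_\infty\le C$ for all small $h$.*
2. *No half-space limit has a nonzero bounded null vector.*
3. *$c\,h^{-1/p}\le\|A_h^{-1}\|_p\le C\,h^{-1/p}$ for all small $h$ and all $1\le p\le\infty$.*

Testing stability on limits of translates is the idea of the limit operator theory of finite sections [13]. That theory requires the interior operator to be invertible. Here the symbol vanishes at the origin, so $T$ is not invertible. We replace its inverse by (5) and a barrier function.

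Clearly 3 implies 1. Subsections 2.1 and 2.2 show that 2 implies 3, and Subsection 2.3 shows that 1 implies 2.

### 2.1 Estimating $\|A_h^{-1}\|_\infty$

We prove a weighted estimate, which serves as a comparison principle. The choice $W=1$ gives statement 1.

**Lemma 2.** *Assume statement 2 and let $0<\gamma<1$. There are $L\ge2r$ and $C$ such that, for all small $h$ and every positive harmonic function $W$ on $\{x\in\mathbb R^d:\rho>-L\}$,*
$$\max_X\frac{|u|}{W^\gamma}\le C\max_X\frac{|A_hu|}{W^\gamma}\qquad\text{for all }u.$$

**Proof.** *Step 1: a barrier.* Let $\omega$ solve $-\Delta\omega=h$ in $\{\rho>0\}$ with zero boundary values. It is a rescaling of the torsion function of $\Omega$. Smoothness and Hopf's lemma give
$$\omega\asymp\rho,\qquad|\nabla^j\omega|\le C_jh^{j-1},\qquad h\omega+|\nabla\omega|^2\ge c.$$
The function $\varphi=2+h\omega-1/\omega$ satisfies
$$-\Delta\varphi=h^2+(h\omega+2|\nabla\omega|^2)\,\omega^{-3},\qquad|\nabla^4\varphi|\le C(h^4+\rho^{-5}).$$
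So where $\rho$ exceeds a large constant, we have $1\le\varphi\le C$ and $-\Delta_1\varphi\ge c(h^2+\rho^{-3})$. In the same region, the derivative estimates for positive harmonic functions give $|\Delta_1W|\le C\rho^{-4}W$.

Put $w=W^\gamma$ and $\Phi=W^\gamma\varphi^{1-\gamma}$. The weighted geometric mean is concave, and therefore
$$-\Delta_1\Phi\ge\Phi\Big[\gamma\frac{-\Delta_1W}{W}+(1-\gamma)\frac{-\Delta_1\varphi}{\varphi}\Big]\ge c\,w\,(h^2+\rho^{-3})\tag{6}$$
on $\{\rho\ge K\}$, for all large $K$. The constants do not depend on $K$, $L$ or $W$.

*Step 2: reduction to a layer.* Let
$$S=\max_X|u|/w,\qquad S_K=\max_{X\cap\{\rho<K\}}|u|/w,\qquad\varepsilon=\max_X|A_hu|/w.$$
On $\{\rho\ge K\}$, apply (5) with $R=\rho/2$ and use Harnack's inequality:
$$|\Delta_1u|\le Cw\,(\varepsilon h^2+S\rho^{-4})\le C(\varepsilon+S/K)\,w\,(h^2+\rho^{-3}).$$
By (6) and the maximum principle for $\Delta_1$, we get $|u|\le C(\varepsilon+S/K+S_K)\Phi$ on this set. Fix $K$ so large that the term $S/K$ can be absorbed. Then
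$$S\le C(\varepsilon+S_K),\tag{7}$$
with $K$ and $C$ independent of $L$ and $W$.

*Step 3: compactness.* If the lemma fails, there are $L_j\to\infty$, $h_j\to0$, $W_j$ and $u_j$ with $S=1$ and $\varepsilon\to0$. By (7) there are nodes $x_j$ with $-r\le\rho(x_j)<K$ and $|u_j(x_j)|\ge c\,w_j(x_j)$. Since $L_j\to\infty$, Harnack's inequality gives $w_j(x_j+\cdot)/w_j(x_j)\to1$ pointwise.

A subsequence of $u_j(x_j+\cdot)/w_j(x_j)$ therefore converges to some $v$ with $|v|\le1$ and $v(0)\ne0$. After a further extraction, $Mv=0$ for a half-space limit $M$. This contradicts statement 2. ∎

### 2.2 Estimating $\|A_h^{-1}\|_p$ for $p<\infty$

We show that every column $u=A_h^{-1}\delta_y$ satisfies $\|u\|_1\le C/h$.

First let $y\in\Gamma$. Let $W$ be the Poisson kernel of $\{\rho>-L\}$ with pole at the boundary point $y'$ closest to $y$. It satisfies the classical bounds
$$W(y)\ge c,\qquad W(x)\le C(\rho(x)+L)\,|x-y'|^{-d}.$$
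These are uniform in $h$, because the domain has diameter $O(1/h)$ and has interior and exterior tangent balls of radius $c/h$. Indeed, comparison with the two balls at $y'$ gives $W(y)\ge c$ and $W\le C|x-y'|^{1-d}$. The boundary Lipschitz estimate at scale $|x-y'|$ supplies the remaining factor.

Lemma 2 with $\gamma=1-1/(2d)$, followed by (5), gives
$$|u|\le C\Psi,\qquad|\Delta_1u|\le C(1+|\rho|)^{-4}\Psi,\qquad\Psi(x)=\frac{1+|\rho(x)|}{(1+|x-y|)^{d-1/2}}.$$
The sum of $(1+|\rho|)^{-2}$ over $X\cap B_t(y)$ is at most $Ct^{d-1}$ for $t\ge1$. Dyadic summation then gives $\sum_X(1+|\rho|)^{-3}\Psi\le C$.

Extend $\omega$ by zero. Then $-\Delta_1\omega\ge h/2$ where $\rho>1$, it is bounded where $|\rho|\le1$, and it vanishes elsewhere. Summation by parts and the inequality $-\Delta_1|u|\le|\Delta_1u|$ yield
$$\frac h2\sum_{\rho>1}|u|\le C\sum_{|\rho|\le1}|u|+\sum\omega\,|\Delta_1u|\le C\sum_X(1+|\rho|)^{-3}\Psi\le C.$$
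The nodes with $\rho\le1$ contribute $O(1)$ to $\|u\|_1$. Hence $\|u\|_1\le C/h$.

Now let $y\in I$, and let $z$ be the restriction of $h^2E(\cdot-y)$ to $X$. Then $A_hz=\delta_y+q$ with $q$ supported in $\Gamma$. By (4), $\|z\|_1\le C|\log h|$ and $\|q\|_1\le Ch|\log h|$. The previous case gives $\|u\|_1=\|z-A_h^{-1}q\|_1\le C|\log h|$.

Thus $\|A_h^{-1}\|_1\le C/h$, and the Riesz–Thorin theorem gives the upper bound in statement 3. For the lower bound, apply $A_h$ to the vector of ones. The result is bounded and supported in $\Gamma$, while $\#\Gamma\le Ch\,\#X$.

### 2.3 Necessity of the half-space condition

Suppose that $Mv=0$, $|v|\le1$ and $v(x_0)\ne0$. We work along the subsequence, and with the origin, that define $M$. Cutting off $v$ is not enough, since $A_h$ magnifies the interior residual by $h^{-2}$. We remove that residual by the method of images.

Lemma 1 gives $|\nabla_1v|\le C(1+|\rho_\infty|)^{-1}$. Where $\rho_\infty>r$,
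$$M(\chi_Rv)(x)=v(x)\,T\chi_R(x)+\sum_ka_k\big(\chi_R(x+k)-\chi_R(x)\big)\big(v(x+k)-v(x)\big).$$
Near the plane $\rho_\infty=0$ we have $M(\chi_Rv)=O(1/R)$. So for fixed large $R$ and all small $h$, the vector $q=M_h(\chi_Rv)$ is supported in $B_R$ and satisfies
$$|q|\le CR^{-1}(1+|\rho_\infty|)^{-1}.$$

For $y\in I\cap B_R$, choose a lattice point $y^*$ with $\rho_\infty(y^*)<-r-1$, within a fixed distance of the mirror image of $y$ in that plane. Then $y^*\notin X$ for small $h$. Put
$$z=\sum_{y\in I\cap B_R}q(y)\,[E(\cdot-y)-E(\cdot-y^*)],\qquad u=(\chi_Rv-z)|_X .$$
By construction, $A_hu=0$ on $I$.

Fix $K>2r+|\rho_\infty(x_0)|+2$. If $|\rho_\infty(x)|\le K$, the distances $|x-y|$ and $|x-y^*|$ differ by a bounded amount. Since $E_0$ is radial, (4) gives
$$|z(x)|\le\frac CR\sum_{y\in B_R}\frac{(1+|x-y|)^{1-d}}{1+|\rho_\infty(y)|}\le\frac{C\log^2R}{R}.$$
For fixed $R$, also $z(x)\to0$ as $|x|\to\infty$, uniformly in $h$. Since $\rho\to\rho_\infty$ locally uniformly, the same bound holds on the whole layer $|\rho|\le K-1$ once $h$ is small.

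Hence $\|A_hu\|_\infty\le CR^{-1}\log^2R$, while $|u(x_0)|\ge|v(x_0)|/2$ for large $R$. As $R$ is arbitrary, statement 1 fails. This completes the proof of Theorem 1. ∎

### 2.4 From energy estimates to the maximum norm

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\ell^2$ product and norm, and $\|\cdot\|_\Sigma$ for the $\ell^2$ norm on a set $\Sigma$.

**Theorem 2.** *In the setting of Theorem 1, suppose that for each half-space limit $M$ there are a slab $\Sigma=\{|\rho_\infty|\le K\}$ and a bounded diagonal matrix $J$, equal to the identity outside $\Sigma$, such that*
$$c\|\nabla_1v\|^2\le\langle Mv,Jv\rangle+C\|Mv\|_\Sigma^2\tag{8}$$
*for all real $v$ with finite support in $X_\infty$. Then statements 1–3 of Theorem 1 hold.*

**Proof.** We may take $K\ge r$. Suppose that $v\ne0$ is a real bounded null vector of $M$. It is supported in $X_\infty$, and
$$M(\chi_Rv)(x)=\sum_yM(x,y)\big(\chi_R(y)-\chi_R(x)\big)v(y).$$
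Thus $\|M(\chi_Rv)\|\le CR^{-1}\|v\|_{B_R}$ for large $R$. On $X_\infty\setminus\Sigma$ the rows of $JM$ are those of $T$. By the symmetry of $T$,
$$\langle M(\chi_Rv),J\chi_Rv\rangle=-\frac12\sum_{x,y}a_{y-x}\big(\chi_R(y)-\chi_R(x)\big)^2v(x)v(y)+O\big(R^{-1}\|v\|_{B_R}\|\chi_Rv\|_\Sigma\big).$$
Since $v$ vanishes on one side of the slab, $\|\chi_Rv\|_\Sigma\le C\|\nabla_1(\chi_Rv)\|$. So (8) gives
$$\|\nabla_1(\chi_Rv)\|\le CR^{-1}\|v\|_{B_R}.\tag{9}$$

We conclude by a compactness argument in the manner of Avellaneda and Lin [1]. The function $N(R)=R^{-d}\|v\|_{B_R}^2$ is bounded for $R\ge1$ and eventually positive. For each $0<\varepsilon<1/10$ there are therefore $R_j\to\infty$ with $N(\varepsilon R_j)\ge N(R_j)/2$, since otherwise $N$ would grow geometrically.

Interpolate $v$ multilinearly and put $V_j(x)=N(R_j)^{-1/2}v(R_jx)$. By (9), the $V_j$ are bounded in $H^1(B_{1/5})$, independently of $\varepsilon$. A subsequence converges in $L^2$ to some $V\in H^1(B_{1/5})$. This limit vanishes where $\nu\cdot x<0$. It is harmonic where $\nu\cdot x>0$, by the consistency of $T$. Odd reflection gives $|V(x)|\le C|x|$ on $B_{1/10}$. Hence
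$$\frac12\le\lim_j\frac{N(\varepsilon R_j)}{N(R_j)}=\varepsilon^{-d}\int_{B_\varepsilon}V^2\le C\varepsilon^2,$$
which is false for small $\varepsilon$. ∎

### 2.5 Comments

- Under the conditions of Theorem 1, the maximum error is at most a constant times the largest residual of the exact solution in the system with matrix $A_h$. No logarithm is lost.
- The spectral distribution cannot detect instability. The matrix $h^2A_h$ differs from a symmetric section of $T$ by a matrix of bounded norm and rank $O(h\,\#X)$. By [10] its eigenvalues are distributed as $f$, whatever the boundary rows are.
- For the planar $\varphi$-FD scheme with large penalty parameters, [8, Proposition 1] controls the differences along all edges with an interior end, together with a penalty on each cut edge. These control the values at both ends of every cut edge, so (8) holds with $J$ the identity. For a smooth solution and a smooth nondegenerate level-set function, all residuals are $O(h^2)$ in our scaling. The maximum-norm bound $O(h^{3/2})$ of [8] thus improves to $O(h^2)$.

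## 3 The Gibou–Fedkiw method in 2D and in 3D

**Theorem 3.** *Let $d\in\{2,3\}$ and let $\Omega$ be smooth and bounded. There are $h_0$ and $C$, depending only on $\Omega$, with the following property. For $h\le h_0$ and every position of the grid, the Gibou–Fedkiw scheme of Subsection 1.1 has a unique solution $u_h$. If $U\in C^6(\overline\Omega)$, then*
$$\|u_h-U\|_\infty\le Ch^4\|U\|_{C^6(\overline\Omega)}.$$

The matrix has entries of size $1/\vartheta$ both on and off the diagonal. We first isolate them on one grid line and then remove them by scaling the columns.

### 3.1 Estimates on one grid line

Consider a half-line with nodes $1,2,\dots$ and $g=0$. Put $\delta_j=u_j-u_{j-1}$, where $u_0$ is the ghost value. Testing on the cubics that vanish at $1-\vartheta$ gives
$$\delta_1=p-\kappa\delta_2+\beta\delta_3,\qquad p=mu_1,\tag{10}$$
where
$$m=\frac6{\vartheta(1+\vartheta)(2+\vartheta)},\qquad\kappa=\frac{(1-\vartheta)(5+2\vartheta)}{(1+\vartheta)(2+\vartheta)},\qquad\beta=\frac{1-\vartheta}{2+\vartheta}.$$
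The values $u_{-1},\dots,u_3$ lie on a cubic. So the expressions (2), multiplied by $h^2$, are
$$R_1=\delta_1-\delta_2,\qquad12R_j=-\delta_{j-1}+15\delta_j-15\delta_{j+1}+\delta_{j+2}\quad(j\ge2).\tag{11}$$
We also allow the limit case $\vartheta=0$, in which $u_1=0$ and $p$ is a free variable.

**Lemma 3.** *For $0\le\vartheta\le1$ and finitely supported $u$,*
$$12\sum_{j\ge1}R_ju_j\ge11\sum_{j\ge2}\delta_j^2-p\,\delta_2,\tag{12}$$
$$R=p\,\big(1,-\tfrac1{12},0,\dots\big)+S,\qquad\|S\|^2\le\frac{81}4\sum_{j\ge2}\delta_j^2.\tag{13}$$
*On a full line the same bounds hold with $p=0$ and with sums over all $j$.*

**Proof.** Summation by parts gives
$$\begin{aligned}12\sum_jR_ju_j+p\delta_2={}&11pu_1+(2-11\kappa)u_1\delta_2+(11\beta-1)u_1\delta_3\\&+\kappa\delta_2^2-\beta\delta_2\delta_3+14\sum_{j\ge2}\delta_j^2-2\sum_{j\ge2}\delta_j\delta_{j+1}.\end{aligned}$$
Since $\kappa\ge0$ and $0\le\beta\le1/2$, the second line is at least $\frac{51}4\delta_2^2+\frac{47}4\sum_{j\ge3}\delta_j^2$.

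The first line on the right vanishes if $\vartheta=0$. Otherwise $m\ge1$, $\beta\le2\kappa/7$, and
$$\frac{\kappa^2}m\le\frac{25}{12}\,\vartheta(1-\vartheta)^2\le\frac{25}{81}.$$
Hence $|2-11\kappa|\le7\sqrt m$ and $|11\beta-1|\le2\sqrt m$. With $a=\sqrt m\,|u_1|$, that line is at least
$$11a^2-7a|\delta_2|-2a|\delta_3|\ge-\tfrac74\delta_2^2-\tfrac12\delta_3^2 .$$
This proves (12).

The matrix that maps $(\delta_2,\delta_3,\dots)$ to $S$ has first rows
$$(-1-\kappa,\ \beta,\ 0,\dots),\qquad\tfrac1{12}(15+\kappa,\,-15-\beta,\ 1,\ 0,\dots).$$
They are followed by $\frac1{12}(-1,15,-15,1,0,\dots)$ and its shifts. Since $\kappa\le5/2$ and $\beta\le1/2$, the absolute row sums are at most 4 and the absolute column sums are at most $121/24$. The squared spectral norm is thus at most $121/6<81/4$, which proves (13). On a full line both bounds follow directly from the second formula in (11). ∎

### 3.2 The half-space limits

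Let $G_h$ be $h^2$ times the matrix of the scheme. Suppose that $x$ is an end node of at least one segment with three or more nodes. Let $m_a(x)$ be the corresponding value of $m$ in direction $a$, or zero if there is none, and put
$$J(x)=\frac1{\sum_am_a(x)},\qquad\pi_a(x)=m_a(x)J(x).$$
At all other nodes put $J(x)=1$. Thus $0<J\le1$.

With the substitution $u=Jv$, the quantity $p$ in (10) becomes $\pi_a(x)v(x)$. So $M_h=G_hJ$ has bounded entries, and it satisfies (H1)–(H3) with $I=\{\rho>r\}$ for a fixed large $r$.

Take a half-space limit $M$ with normal $\nu$. After a further extraction, the numbers $J$, $\pi_a$ and $\vartheta$ converge as well. An interior node with $\rho(x)\to0$ is an end node in a direction where $|\nu_a|$ is maximal, with $\vartheta\le C\rho(x)$. Since $1/\vartheta\le m\le3/\vartheta$,
$$J(x)\le C\rho(x)\to0.\tag{14}$$
There are three kinds of grid lines in direction $a$.

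- If $\nu_a\ne0$, the line meets $X_\infty$ in a half-line. It contributes (10)–(11) with $u=Jv$, $p=\pi_av$ and some $\vartheta\in[0,1]$.
- If $\nu_a=0$ and $\rho_\infty>0$ on the line, it is a full line.
- If $\nu_a=0$ and $\rho_\infty=0$ on the line, it contributes nothing to $M$.

To check the last case, note that $J\to0$ at the interior nodes of the line, by (14). At the end of a segment on this line, $\rho(x)\le\vartheta\max|\partial_a\rho|=o(\vartheta)$, so (14) gives $\pi_a(x)\to0$. Short segments occur only on such lines. By (10), the ghost values that they borrow depend on the unknowns with coefficients $O(h)$.

Let $Z$ be the set of first nodes of the half-lines. It contains all nodes of $X_\infty$ on the plane $\rho_\infty=0$. We have $\sum_a\pi_a=1$ on $Z$, and $J=1$ outside $Z$.

### 3.3 Stability and convergence

**Proof of Theorem 3.** Let $v$ have finite support in $X_\infty$ and let $u=Jv$. Let $\mathcal E$ be the sum of the $\delta_j^2$ over all half-lines (with $j\ge2$) and all full lines. Add the inequalities (12). Since $\sum_a\pi_a^2\le1$, the Cauchy–Schwarz inequality gives
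$$12\langle Mv,Jv\rangle\ge11\,\mathcal E-\|v\|_Z\,\mathcal E^{1/2}.\tag{15}$$

Next add the identities (13) over the $d$ directions. The first entries $p$ add up to $v$ on $Z$. The second entries add up to a vector of norm at most $\frac{\sqrt d}{12}\|v\|_Z$. The vectors $S$ add up to one of norm at most $\frac92\sqrt{d\,\mathcal E}$. Hence
$$\Big(1-\frac{\sqrt d}{12}\Big)\|v\|_Z\le\|Mv\|_Z+\frac92\sqrt{d\,\mathcal E}.$$
For $d\le3$ this implies
$$\|v\|_Z\le\tfrac65\|Mv\|_Z+10\,\mathcal E^{1/2}.\tag{16}$$
Inserting (16) in (15), we find
$$\tfrac12\,\mathcal E\le12\langle Mv,Jv\rangle+\|Mv\|_Z^2.$$
An edge with no end in $Z$ either lies outside $X_\infty$ or is counted in $\mathcal E$ with $u=v$. So $\|\nabla_1v\|^2\le\mathcal E+C\|v\|_Z^2$. Together with (16), this proves (8).

By Theorem 2, the matrices $A_h$ associated with $M_h=G_hJ$ have bounded inverses in the maximum norm. The sequence of grids was arbitrary, so $h_0$ and the bound are uniform in the shift.

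Finally, extend $U$ to a $C^6$ function near $\overline\Omega$. By the interpolation remainder formula, the ghost values computed from $U$ have error $O(h^4)$, uniformly in $\vartheta$. Thus $G_h(U-u_h)$ is $O(h^6)$ on $I$ and $O(h^4)$ on $\Gamma$, with constants proportional to $\|U\|_{C^6}$. In other words, $\|A_hJ^{-1}(U-u_h)\|_\infty\le Ch^4\|U\|_{C^6}$. Since $J\le1$, the theorem follows. ∎

## 4 The Coco–Russo method in 3D

**Theorem 4.** *Let $\Omega\subset\mathbb R^3$ be smooth and bounded. Consider the Coco–Russo method with the seven-point Laplacian and stencil size $s\ge5$, on any sequence of grids with $h\to0$. Then, for every $N$,*
$$\|A_h^{-1}\|_\infty\ge h^{-N}\qquad\text{for all small }h.$$
*If the matrices are invertible, then for a residual set of data $(F,g)\in C^\infty(\overline\Omega)\times C^\infty(\partial\Omega)$ the discrete solutions satisfy $\limsup h^N\|u_h\|_\infty=\infty$ for every $N$.*

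Subsection 4.1 finds a boundary wave on a half-space with normal $(1,1,2)$, and Subsection 4.2 localizes it on the curved boundary. Subsection 4.3 treats fourth-order interior stencils.

### 4.1 The symbol of the boundary rows

When all $\sigma_a=1$, the row (3) multiplies the exponential $w_1^{x_1}w_2^{x_2}w_3^{x_3}$ by $\prod_ab(t_a,w_a)$, where $b(t,w)=\sum_j\lambda_j(t)w^j$. For $0\le t<1$, the Newton and Lagrange formulas give
$$b(t,w)=\sum_{j=0}^{s-1}\binom tj(w-1)^j=\lambda_0(t)\Big[1-\sum_{j=1}^{s-1}\binom{s-1}j\frac t{j-t}(-w)^j\Big],\qquad\lambda_0(t)>0.\tag{17}$$
For $0<w\le1$, the first form is the binomial series of $w^t$ with nonpositive terms omitted. Hence $b(t,w)\ge w^t>0$. These are the only values of $w$ that matter on a face parallel to the grid, so the waves constructed below cannot occur there.

Put $w_0=\sqrt2-1$. Then $2w_0+w_0^2=1$ and $w_0^2+w_0^{-2}=6$.

**Lemma 4.** *For $s\ge5$, the function $b(\cdot,-w_0)$ has exactly one zero $t_*$ in $[0,1)$. It satisfies $0<t_*<1/3$ and $t_*\ne1/6$. Both partial derivatives of $b$ are nonzero at $(t_*,-w_0)$.*

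**Proof.** Let $Q_s(t)$ be the sum inside the bracket in (17) at $w=-w_0$. It vanishes at $t=0$ and increases with $s$. For $t>0$, it has positive derivatives with respect to $t$ and to $w_0$. Moreover
$$Q_s(1/3)\ge Q_5(1/3)>2w_0+\tfrac65w_0^2>1.$$
Finally, $Q_7(1/6)<0.84$ and $Q_8(1/6)>1.10$, so $Q_s(1/6)\ne1$ for every $s$. ∎

Let $\ell=x_1+x_2+2x_3$, and use the lattice coordinates $(\ell,n_1,n_2)$ given by
$$x=\ell e_1+n_1(1,1,-1)+n_2(-1,1,0).$$
For the half-space $\ell>\ell_0$ with $0<\ell_0<1$, the ghost nodes form the levels $\ell=0$ and $\ell=-1$. Their parameters are $t=\tau_\ell\,(1,1,2)$, where $\tau_\ell=(\ell_0-\ell)/6$. By Lemma 4 we can choose $\ell_0$ and $\ell_*\in\{0,-1\}$ so that $\tau_{\ell_*}=t_*$.

The function $\zeta^\ell e^{in\cdot\xi}$ is the exponential with
$$w_1=\zeta,\qquad w_2=\zeta e^{i\xi_2},\qquad w_3=\zeta^2e^{i(\xi_2-\xi_1)}.$$
It is discrete harmonic when $\sum_a(w_a+w_a^{-1})=6$. For $\xi_2=\pi$ the terms with $a=1,2$ cancel, and this equation has the simple roots
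$$\zeta_\pm=\pm w_0\,e^{i(\xi_1-\pi)/2}.$$
They extend analytically to all $\xi$ near $\xi^0=(\pi,\pi)$, with $|\zeta_\pm|<1/2$.

For $j\in\{0,-1\}$, let $H_j(\ell,\xi)$ be the combination of $\zeta_+^\ell$ and $\zeta_-^\ell$ that equals $\delta_{j\ell}$ on the two ghost levels. A ghost row on level $\ell$ with parameters $t$ maps $H_je^{in\cdot\xi}$ to $P_{\ell j}(t,\xi)e^{in\cdot\xi}$, where $P$ is analytic. If $\xi_2=\pi$ and $t=\tau(1,1,2)$, the two exponentials have the same multiplier, and so
$$P_{\ell j}=\delta_{\ell j}\,\Pi(\tau,\xi_1),\qquad\Pi=b(\tau,\zeta_+)\,b(\tau,-\zeta_+)\,b(2\tau,w_0^2).\tag{18}$$
By Lemma 4, $\Pi(\tau_\ell,\pi)$ vanishes on the level $\ell_*$ and not on the other ghost level. Also,
$$\partial_\tau\Pi\quad\text{and}\quad i^{-1}\partial_{\xi_1}\Pi\quad\text{are real and nonzero at }(t_*,\pi).\tag{19}$$

### 4.2 Wave packets on the curved boundary

Condition (19) allows a complex WKB construction of the kind introduced by Hörmander. See [7] for differential operators and [17] for twisted Toeplitz matrices. We give the construction directly.

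**Proof of Theorem 4.** *Step 1: choice of the origin.* Put $\eta=h^{1/5}$ and $k=(1,1,-1)$, and let $\sigma=\pm1$ be a sign to be fixed later. Every unit vector is an inner normal of $\Omega$. Choose a boundary point whose inner normal has the direction of $(1,1,2)+\sigma\eta^2k$. By (1), within distance $C\eta^{-2}$ of it,
$$\sqrt6\,\nabla\rho=(1,1,2)+\sigma\eta^2k+O(\eta^3).$$
A step by $k$ therefore changes $\sqrt6\rho$ by $3\sigma\eta^2+O(\eta^3)$. Starting from the nearest node, $O(\eta^{-2})$ steps by $\pm k$ lead to a node where $\sqrt6\rho=-\ell_0+O(\eta^2)$. We take this node as the origin.

In the ball $|x|\le2\eta^{-3/2}$ we have $\sqrt6\rho=\ell-\ell_0+O(\eta^{1/2})$. So the interior nodes and the ghost nodes there are exactly those of the half-space, and the stencils are unmodified. Put $Y=\eta n$ and fix a large $N$. Taylor's formula and (1) give, at these ghost nodes,
$$t=-\rho\nabla\rho=\Big(\tau_\ell-\frac\sigma2\,\eta Y_1\Big)(1,1,2)+\eta^2q_\ell(Y)+O(\eta^N).\tag{20}$$
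Here $q_\ell$ is a vector of polynomials. It may depend on $h$, but its degree and coefficients are bounded.

*Step 2: reduction to the boundary.* Let $V=(V_0,V_{-1})$ range over a bounded set of Schwartz functions on $\mathbb R^2$, and write $V_j(Y)=\int e^{iY\cdot\theta}\hat V_j(\theta)\,d\theta$. Let $\psi$ be a smooth cutoff with small support that equals 1 near 0. Define
$$u(\ell,n)=\sum_j\int\psi(\eta\theta)\,H_j(\ell,\xi^0+\eta\theta)\,e^{in\cdot(\xi^0+\eta\theta)}\,\hat V_j(\theta)\,d\theta .$$
This function is exactly discrete harmonic. Integration by parts gives, for $\ell\ge-1$ and every $m$,
$$|u|\le C_m\,e^{-c\ell}(1+|Y|)^{-m}.\tag{21}$$

Apply the ghost rows to $u$. Expand $P_{\ell j}$ to order $2N$ about $(\tau_\ell(1,1,2),\xi^0)$ and insert (20). The remainder contributes $O(\eta^N)$, because $t-\tau_\ell(1,1,2)=O(\eta^{1/2})$ and $\hat V$ decays rapidly. The cutoff $\psi$ can be removed at the same cost. The ghost residual in the ball is therefore
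$$e^{in\cdot\xi^0}\big[(\mathcal P_0+\eta\mathcal P_1+\eta^2\mathcal R)V\big](Y)+O(\eta^N).\tag{22}$$
Here $\mathcal P_1$ and $\mathcal R$ are $2\times2$ differential operators with polynomial coefficients, of bounded order, degree and size.

By (18), $\mathcal P_0$ is a constant diagonal matrix, and only its $\ell_*$ diagonal entry vanishes. By (19) and (20), the $(\ell_*,\ell_*)$ entry of $\mathcal P_1$ is a nonzero multiple of
$$\mathcal D=\partial_{Y_1}+\alpha\,\partial_{Y_2}+\mu Y_1,\qquad\alpha\in\mathbb C,\quad\mu\in\mathbb R\setminus\{0\}.$$
These constants do not depend on $h$, and $\mu$ changes sign with $\sigma$. We choose $\sigma$ so that $\mu>0$.

*Step 3: solution to every order.* For small fixed $\varepsilon>0$,
$$G(Y)=\exp\big(-\mu Y_1^2/2-\varepsilon(Y_2-\alpha Y_1)^2\big)$$
is a decaying Gaussian. For every polynomial $q$,
$$\mathcal D(qG)=(\partial_{Y_1}q+\alpha\,\partial_{Y_2}q)\,G.$$
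Thus $\mathcal DG=0$, and $\mathcal D$ maps the space of polynomial multiples of $G$ onto itself. We fix a linear right inverse.

In this space we solve
$$\mathcal P_0V^{(j)}+\mathcal P_1V^{(j-1)}+\mathcal RV^{(j-2)}=0,\qquad j\ge0,\tag{23}$$
with $V^{(-1)}=V^{(-2)}=0$. Let $V^{(0)}$ have $\ell_*$ component $G$ and other component zero. This settles equation 0 and the $\ell_*$ component of equation 1.

For $j\ge1$, the other component of equation $j$ determines the other component of $V^{(j)}$, since that entry of $\mathcal P_0$ is nonzero. The $\ell_*$ component of equation $j+1$ then prescribes $\mathcal DV^{(j)}_{\ell_*}$ in terms of known functions, and we apply the right inverse. At each stage, degrees and coefficients are bounded independently of $h$.

For $V=\sum_{j\le N}\eta^jV^{(j)}$, the residual (22) is $O(\eta^N)$, and $u(\ell_*,0)=1+O(\eta)$. Set $u$ to zero outside $|x|\le\eta^{-3/2}$. By (21), this creates only residuals smaller than every power of $\eta$. Taking the real part, we obtain a vector with
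$$\|u\|_\infty\ge\tfrac12,\qquad\|A_hu\|_\infty\le C_Nh^{N/5}.\tag{24}$$
Since $N$ is arbitrary, the first claim follows.

*Step 4: divergence.* Fix $N'$, and suppose that $\sup_hh^{N'}\|u_h\|_\infty<\infty$ on a nonmeagre set of data. By the Banach–Steinhaus theorem for Fréchet spaces, there is an $m$ such that
$$\|u_h\|_\infty\le Ch^{-N'}\|(F,g)\|_{C^m}\qquad\text{for all data.}$$
In the ball of Step 1, the displacements $B-x$ of two ghost nodes differ by at most $1/\sqrt6+o(1)$. So distinct ghost nodes have boundary points at least half a grid step apart.

Using bump functions of width $ch$, we can therefore realize the vector $A_hu$ in (24) as the sample of smooth data with $\|(F,g)\|_{C^m}\le Ch^{-m}\|A_hu\|_\infty$. The discrete solution for these data is $u$. This gives $1/2\le Ch^{N/5-m-N'}$, which is false for large $N$ and small $h$. Intersecting the resulting residual sets over $N'\in\mathbb N$ completes the proof. ∎

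### 4.3 Fourth-order interior stencils

Two planar fourth-order schemes with $s=5$, called Methods 2 and 3, were found to be stable in the experiments of [6]. We consider their direct 3D analogues.

- The *star scheme* uses (2) in each direction. Ghost nodes with an interior nearest neighbour use (3). The remaining ghost nodes use (3) with the stencil step doubled, and hence with $t$ halved.
- The *compact scheme* uses the 19-point Mehrstellen stencil, with weights $4$, $-1/3$ and $-1/6$ at $0$, $\pm e_a$ and $\pm e_a\pm e_b$ respectively. All ghost nodes use (3).

**Theorem 5.** *For both schemes with $s=5$, on every smooth bounded domain in $\mathbb R^3$ and along every sequence of grids with $h\to0$, we have $\|A_h^{-1}\|_\infty\to\infty$.*

The next lemma explains why the domain plays no role.

**Lemma 5.** *Let $\rho_\infty$ be any affine function with unit gradient. For every smooth bounded domain and every sequence of grids, there are nodes $x_h$ such that $\rho(x_h+\cdot)\to\rho_\infty$ locally in $C^1$.*

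**Proof.** Given $\varepsilon>0$, choose a unit vector $\nu'$ within $\varepsilon$ of $\nabla\rho_\infty$ such that $\nu'\cdot\mathbb Z^d$ is dense in $\mathbb R$. Take a boundary point with inner normal $\nu'$. By density and (1), for small $h$ there is a node within a fixed grid distance of that point at which $|\rho-\rho_\infty(0)|<\varepsilon$. A diagonal argument finishes the proof. ∎

**Proof of Theorem 5.** If the plane $\rho_\infty=0$ contains no lattice point, the half-space limit given by Lemma 5 is the scheme itself, applied to $\{\rho_\infty>0\}$. By Theorem 1, applied to every subsequence, it suffices to find one bounded null vector on one such half-space.

*The compact scheme.* Let $\ell'=x_1+x_2+3x_3$ and take the half-space $\ell'>2/3$. The ghost levels are $0,-1,-2,-3$. Put $v=(-1)^{x_2}$ on the level $\ell'=-3$, and $v=0$ elsewhere.

An interior row reaches this level only through $x-e_3-e_1$ and $x-e_3-e_2$, and these two values cancel. A ghost row involves only its own node and nodes on higher levels. On the level $-3$ we have $t=(1/3,1/3,1)$, so the weight of the node itself contains the factor $\lambda_0(1)=0$. Hence $Mv=0$.

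*The star scheme.* We return to $\ell=x_1+x_2+2x_3$ and take $\ell_0=6\tau-1$ with $1/6<\tau<1/3$. The levels $0,-1$ use step one, and the levels $-2,-3$ use step two. The exponential with $(w_1,w_2,w_3)=(\zeta,-\zeta,z)$ and $z=\zeta^2$ solves the interior equation when
$$(z+z^{-1})^2-14(z+z^{-1})+88=0.$$
Take the root in the unit disc with $z+z^{-1}=7-i\sqrt{39}$, namely $z\approx0.078823+0.071942\,i$. For $a\in\mathbb C\setminus\{0\}$, put
$$v=(-1)^{x_2}\operatorname{Re}\big(a\,z^{(\ell+1)/2}\big)\ \text{ on odd levels }\ell\ge-3,\qquad v=0\ \text{ elsewhere}.$$
On $\ell\ge-3$ this is the real part of a combination of the two exponentials $\pm\zeta$, which have equal multipliers. So $v$ satisfies the interior rows and the ghost rows on even levels. The rows on the levels $-1$ and $-3$ read $\operatorname{Re}(aF_1)=\operatorname{Re}(aF_2)=0$, where
$$F_1=b(\tau,\zeta)\,b(\tau,-\zeta)\,b(2\tau,z),\qquad F_2=z^{-1}\,b(\tau',z)^2\,b(2\tau',z^2),\qquad\tau'=\frac\tau2+\frac16 .$$
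A solution $a\ne0$ exists if $F_1\overline{F_2}$ is real. Evaluating the quartics (17) gives the following arguments in radians, each with error below $10^{-4}$.

| $\tau$ | $z$ | $b(\tau,\zeta)b(\tau,-\zeta)$ | $b(2\tau,z)$ | $b(\tau',z)$ | $b(2\tau',z^2)$ |
|---|---|---|---|---|---|
| $1/6$ | $0.7398$ | $-0.1454$ | $0.1126$ | $0.0782$ | $0.0451$ |
| $1/3$ | $0.7398$ | $-0.7585$ | $0.3220$ | $0.1126$ | $0.0896$ |

The argument of $F_1\overline{F_2}$ thus lies in $(0.50,0.51)$ at $\tau=1/6$, and in $(-0.013,-0.010)$ at $\tau=1/3$. Its imaginary part vanishes at some intermediate $\tau$, which gives the required null vector. ∎

## 5 Conclusions

For the Dirichlet Laplacian on a smooth bounded domain, the stability of a scheme satisfying (H1)–(H3) with an elliptic symbol is decided by the bounded null vectors of its half-space limits. The growth $h^{-1/p}$ found in one dimension in [4] holds for every stable scheme of this class, in every dimension. Oblique half-spaces have to be tested: the Coco–Russo matrices of Theorem 4 have the expected spectral distribution and no boundary waves on faces parallel to the grid, and yet the method diverges.

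The negative results are asymptotic. They do not give the mesh size at which the growth becomes visible, and they do not exclude convergence for particular data. They also make no claim about the planar schemes of [6], or about $s\le4$ with the seven-point Laplacian.

Theorem 1 does not cover variable coefficients, domains with corners, or Neumann conditions. At corners, limit operators on cones should join those on half-spaces. For Neumann conditions the constants are always null vectors, so the criterion must be reformulated, presumably in terms of solutions with controlled growth.

## References

1. M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987), 803–847.
2. J. H. Bramble, B. E. Hubbard, On the formulation of finite difference analogues of the Dirichlet problem for Poisson's equation, *Numer. Math.* 4 (1962), 313–327.
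3. A. Coco, A. Coclite, S. Clain, R. M. Pereira, Efficient and well-conditioned ghost-point discretization of boundary operators on unfitted domains, arXiv:2604.15539.
4. A. Coco, S.-E. Ekström, G. Russo, S. Serra-Capizzano, S. C. Stissi, Spectral and norm estimates for matrix sequences arising from a finite difference approximation of elliptic operators, arXiv:2108.09086.
5. A. Coco, G. Russo, Finite-difference ghost-point multigrid methods on Cartesian grids for elliptic problems in arbitrary domains, *J. Comput. Phys.* 241 (2013), 464–501.
6. A. Coco, G. Russo, High order finite-difference ghost-point methods for elliptic problems in domains with curved boundaries, arXiv:2405.13986.
7. N. Dencker, J. Sjöstrand, M. Zworski, Pseudospectra of semiclassical (pseudo-)differential operators, *Comm. Pure Appl. Math.* 57 (2004), 384–415.
8. M. Duprez, V. Lleras, A. Lozinski, V. Vigon, K. Vuillemot, φ-FD: a well-conditioned finite difference method inspired by φ-FEM for general geometries on elliptic PDEs, arXiv:2410.08042.
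9. F. Gibou, R. Fedkiw, A fourth order accurate discretization for the Laplace and heat equations on arbitrary domains, with applications to the Stefan problem, *J. Comput. Phys.* 202 (2005), 577–601.
10. L. Golinskii, S. Serra-Capizzano, The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences, *J. Approx. Theory* 144 (2007), 84–102.
11. W. Hackbusch, On the regularity of difference schemes, *Ark. Mat.* 19 (1981), 71–95.
12. V. Pereyra, W. Proskurowski, O. Widlund, High order fast Laplace solvers for the Dirichlet problem on general regions, *Math. Comp.* 31 (1977), 1–16.
13. V. Rabinovich, S. Roch, B. Silbermann, *Limit Operators and Their Applications in Operator Theory*, Birkhäuser, 2004.
14. L. Hörmander, Differential equations without solutions, *Math. Ann.* 140 (1960), 169–173.
15. E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.
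16. J. C. Strikwerda, B. A. Wade, K. P. Bube, Regularity estimates up to the boundary for elliptic systems of difference equations, *SIAM J. Numer. Anal.* 27 (1990), 292–322.
17. L. N. Trefethen, S. J. Chapman, Wave packet pseudomodes of twisted Toeplitz matrices, *Comm. Pure Appl. Math.* 57 (2004), 1233–1264.
18. G. Yoon, C. Min, Analyses on the finite difference method by Gibou et al. for Poisson equation, *J. Comput. Phys.* 280 (2015), 184–194.
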